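# A short proof of two tail bounds for independent centered variables with a moment of order δ ∈ [1, 2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of two known upper-tail bounds for sums of independent centered random variables with a finite moment of order $\delta\in[1,2)$. The original proof relies on the von Bahr–Esseen and Bernstein inequalities. Ours needs only Markov's inequality, additivity of the variance, and the estimate $e^x\le 1+x+x^2$ on $[-1,1]$. It also removes the factor $2-n^{-1}$ from both bounds.

## 1 Introduction

Consider independent centered real random variables $Y_1,\dots,Y_n$ and a level $t>0$. The problem is to bound

$$\mathbb P\Big(\sum_{i=1}^n Y_i\ge t\Big)$$

when the summands are only known to have a moment of some order $\delta\in[1,2)$. Theorem 1 of [1] gives two answers. The first comes from the von Bahr–Esseen inequality [2],

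$$\mathbb E\Big|\sum_{i=1}^n Y_i\Big|^\delta\le(2-n^{-1})\sum_{i=1}^n\mathbb E|Y_i|^\delta. \tag{1}$$

The second, in the spirit of Fuk and Nagaev [3], comes from a truncation. The large values are handled by (1) and a centering estimate, and the small values by Bernstein's inequality. See [4] for sharp forms of (1), and [5, 6] for versions under pairwise independence.

This note shows that no moment inequality for the full sum is needed. We replace (1) by a one-sided tail estimate, Lemma 1, which follows from one second-moment computation. Its right-hand side involves uncentered moments, so the centering estimate disappears too. The resulting gain allows a crude bound on the exponential function to replace Bernstein's inequality. Every step is proved below.

The framework is classical. The decomposition used for the second bound is that of [1], and the exponential step is the usual Bernstein–Chernoff argument in a rough form. The closest precedent for Lemma 1 is the standard combination of truncation and Chebyshev's inequality. For symmetric variables it gives the lemma at once; see the first display in the proof of [6, Theorem 4.4], where general variables are then treated by symmetrization at the cost of a larger constant. Our addition is to separate the large positive values from the large negative ones, so that the bias caused by truncation costs nothing. We know of no earlier reference for this step.

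Section 2 contains the theorem and its proof. Section 3 revisits the Pareto example of [1].

## 2 Results

**Theorem 1.** *Fix $n\ge1$ and $\delta\in[1,2)$. Suppose that $Y_1,\dots,Y_n$ are independent, with $\mathbb EY_i=0$ and $\mathbb E|Y_i|^\delta<\infty$ for every $i$. The following hold for all $t>0$.*

**Bound 1:**
$$\mathbb P\Big(\sum_{i=1}^n Y_i\ge t\Big)\le t^{-\delta}\sum_{i=1}^n\mathbb E|Y_i|^\delta .$$

**Bound 2:**
$$\mathbb P\Big(\sum_{i=1}^n Y_i\ge t\Big)\le\inf_{y>0}h_n(t,y),$$

*where*

$$h_n(t,y)=\exp\left(-\frac{t^2}{8\big(\sum_{i=1}^n\mathbb E(Y_i^2\mathbf 1_{\{|Y_i|<y\}})+ty/3\big)}\right)+2^{2\delta}t^{-\delta}\sum_{i=1}^n\mathbb E\big(|Y_i|^\delta\mathbf 1_{\{|Y_i|\ge y\}}\big).$$

Theorem 1 of [1] is this statement with $t^{-\delta}$ replaced by $(2-n^{-1})t^{-\delta}$ in both bounds, and with the infimum written as a minimum. Since $2-n^{-1}\ge1$, it follows in full.

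**Proof of Theorem 1.**

**Proof of Bound 1.** This is the case $X_i=Y_i$ of the next lemma, whose variables need not be centered.

**Lemma 1.** *If $\delta\in[1,2)$ and $X_1,\dots,X_n$ are independent with $\mathbb E|X_i|^\delta<\infty$, then for all $t>0$,*

$$\mathbb P\Big(\sum_{i=1}^n(X_i-\mathbb EX_i)\ge t\Big)\le t^{-\delta}\sum_{i=1}^n\mathbb E|X_i|^\delta .$$

*Proof.* Dividing the $X_i$ by $t$, we may take $t=1$. We may also assume that $m=\sum_i\mathbb E|X_i|^\delta\le1$, the claim being trivial otherwise. Write $\sum_iX_i=T+U-L$, where

$$T=\sum_{i=1}^nX_i\mathbf 1_{\{|X_i|<1\}},\qquad U=\sum_{i=1}^nX_i\mathbf 1_{\{X_i\ge1\}},\qquad L=\sum_{i=1}^n|X_i|\mathbf 1_{\{X_i\le-1\}} .$$

By independence, $\operatorname{Var}T\le\sum_i\mathbb E(X_i^2\mathbf 1_{\{|X_i|<1\}})$. As $x^2\le|x|^\delta$ for $|x|<1$ and $|x|\le|x|^\delta$ for $|x|\ge1$, we get

$$\operatorname{Var}T+\mathbb EU+\mathbb EL\le m\le1. \tag{2}$$

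Put $R=T-\mathbb ET+\mathbb EL$. Since $U$ and $L$ are nonnegative,

$$\sum_{i=1}^n(X_i-\mathbb EX_i)=U+R-L-\mathbb EU\le U+R.$$

Now $U$ is either $0$ or at least $1$, so $U+R\ge1$ forces $U\ge1$ or $R\ge1$. Markov's inequality gives

$$\mathbb P(U+R\ge1)\le\mathbb EU+\mathbb E(R^2)=\mathbb EU+\operatorname{Var}T+(\mathbb EL)^2 .$$

By (2), $(\mathbb EL)^2\le\mathbb EL$, and so the right-hand side is at most $m$. $\square$

**Proof of Bound 2.** Fix $y>0$, and put $X_i=Y_i\mathbf 1_{\{|Y_i|\ge y\}}$ and $Z_i=Y_i\mathbf 1_{\{|Y_i|<y\}}$. Because $\mathbb EY_i=0$, we have $Y_i=(X_i-\mathbb EX_i)+(Z_i-\mathbb EZ_i)$. Hence $\mathbb P(\sum_iY_i\ge t)\le A+B$, where

$$A=\mathbb P\Big(\sum_{i=1}^n(X_i-\mathbb EX_i)\ge\frac t4\Big),\qquad B=\mathbb P\Big(\sum_{i=1}^n(Z_i-\mathbb EZ_i)\ge\frac{3t}4\Big).$$

*Upper bound for $A$.* Lemma 1 at level $t/4$ reads

$$A\le2^{2\delta}t^{-\delta}\sum_{i=1}^n\mathbb E\big(|Y_i|^\delta\mathbf 1_{\{|Y_i|\ge y\}}\big). \tag{3}$$

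*Upper bound for $B$.* Put $D=\sum_i\mathbb E(Z_i^2)+ty/3$ and $\lambda=t/(4D)$, so that $|\lambda Z_i|\le\lambda y\le3/4$. For $|x|\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le1+x+x^2$. Therefore

$$\mathbb Ee^{\lambda Z_i}\le1+\lambda\mathbb EZ_i+\lambda^2\mathbb E(Z_i^2)\le\exp\big(\lambda\mathbb EZ_i+\lambda^2\mathbb E(Z_i^2)\big).$$

By Markov's inequality and independence,

$$B\le e^{-3\lambda t/4}\prod_{i=1}^n\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}\le\exp\Big(-\frac{3\lambda t}4+\lambda^2D\Big)=\exp\Big(-\frac{t^2}{8D}\Big). \tag{4}$$

Adding (3) and (4) gives $A+B\le h_n(t,y)$ for every $y>0$, which completes the proof. $\blacksquare$

**Remark.** For $\delta\in(1,2)$ and every $n$, the constant $1$ in Bound 1 cannot be lowered. Take $t=1$ and $Y_2=\dots=Y_n=0$. Let $Y_1$ equal $1$ with probability $p\in(0,1)$, and $-p/(1-p)$ otherwise. The tail probability is $p$, while

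$$\mathbb E|Y_1|^\delta=p+p^\delta(1-p)^{1-\delta}\sim p\qquad\text{as }p\to0.$$

## 3 Application

### 3.1 Design of the study

As in [1], take the $Y_i$ independent with the symmetric Pareto density $\frac{s-1}2|x|^{-s}\mathbf 1_{\{|x|\ge1\}}$, where $\delta\in[1,2)$ and $1+\delta<s<3$. Write $c=(s-1)/(s-\delta-1)$. For $y\ge1$, integration gives

$$\mathbb E\big(|Y_1|^\delta\mathbf 1_{\{|Y_1|\ge y\}}\big)=c\,y^{1+\delta-s},\qquad v(y):=\mathbb E\big(Y_1^2\mathbf 1_{\{|Y_1|<y\}}\big)=\frac{s-1}{3-s}\,(y^{3-s}-1).$$

Thus Bound 1 equals $nct^{-\delta}$, and for every $y\ge1$, Bound 2 is at most

$$h_n(t,y)=\exp\Big(-\frac{t^2}{8(nv(y)+ty/3)}\Big)+2^{2\delta}nc\,t^{-\delta}y^{1+\delta-s}.$$

### 3.2 Numerical results

Take $s=5/2$, $n=5000$ and $t=10^5$, and evaluate Bound 2 at $y=2500$ without optimizing. The exponential term is then below $10^{-6}$. To three significant digits, the values are as follows.

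| $\delta$ | Bound 1 in [1] | Bound 1 here | Bound 2 in [1] | Bound 2 here |
|---|---|---|---|---|
| $1$ | 0.300 | 0.150 | 0.0240 | 0.0120 |
| $5/4$ | 0.0337 | 0.0169 | 0.0270 | 0.0135 |

In this example, removing the factor $2-n^{-1}$ almost exactly halves both bounds.
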